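# Backward simulation over frequency for high-order autoregressions observed in noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of simulating jointly the signal and the coefficients of an autoregression of order $P$ observed in white noise. The noises are Gaussian with known variances. The coefficients are constant on each of $K$ frames and follow an isotropic Gaussian autoregression between frames, conditioned on stability in every frame. For every data set, we show that the smoothing distribution is, up to an error $\varepsilon$ in total variation, generated by a finite Markov chain indexed by frequency. Forward filtering and backward simulation along this chain give a draw and the marginal likelihood in $\exp\{O(K\log^4 n)\}$ operations. Here $n$ bounds the record length, the order, $1/\varepsilon$, the size of the data and prior mean, and the standard deviations and their reciprocals. For a fixed number of frames the cost is therefore quasi-polynomial in the order. No mixing condition or stability margin is needed. Under the randomized exponential time hypothesis, the linear dependence of the exponent on $K$ is optimal up to the logarithmic factors. The results concern complexity, and the algorithm is not proposed for practical use.

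*Key words:* Bayesian inference; computational complexity; line spectral frequencies; simulation smoothing; stationarity region; time-varying autoregression

## 1 Introduction

This paper concerns simulation from the joint smoothing distribution of a noisy autoregression whose order is large. Divide the times $1,\dots,T$ into $K$ frames by $0=t_0<\dots<t_K=T$, and let

$$
\begin{aligned}
a_k&\sim\mathcal N(\beta a_{k-1},\sigma_a^2I),\qquad a_1\sim\mathcal N(\mu,\tau^2I) &&\text{Coefficients}\\
z_t&=\textstyle\sum_{i=1}^P a_{k,i}z_{t-i}+\sigma_ke_t,\qquad t_{k-1}<t\le t_k &&\text{Signal}\\
y_t&=z_t+\sigma_vv_t &&\text{Observations}
\end{aligned}\tag{1}
$$

Here $|\beta|\le1$, the $e_t$ and $v_t$ are independent standard normal, and the values $z_t$, $t\le0$, are independent $\mathcal N(0,\sigma_0^2)$. Write $A_k(w)=1-\sum_i a_{k,i}w^i$, and call $a_k$ *stable* if $A_k$ has no zero in $|w|\le1$. The prior for $a_{1:K}$ is conditioned on the event that every $a_k$ is stable, as in Cogley & Sargent (2005).

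On the stable set the smoothing density $p(a_{1:K},z|y_{1:T})$ is proportional to $e^{-E/2}$, where

$$
\begin{aligned}
E={}&\frac{\|a_1-\mu\|^2}{\tau^2}+\sum_{k=2}^K\frac{\|a_k-\beta a_{k-1}\|^2}{\sigma_a^2}
+\sum_{t\le0}\frac{z_t^2}{\sigma_0^2}\\
&+\sum_{t=1}^T\frac{(y_t-z_t)^2}{\sigma_v^2}+\sum_{k=1}^K\sum_{t_{k-1}<t\le t_k}\frac{(A_kz)_t^2}{\sigma_k^2}
\end{aligned}\tag{2}
$$

and $(A_kz)_t=z_t-\sum_i a_{k,i}z_{t-i}$. In general neither $E$ nor the stable set is convex.

Godsill, Doucet & West (2004) introduced backward simulation from a particle filter, with noisy time-varying autoregressions for speech as their main application. They pointed to three difficulties. The number of particles depends on the dimension of the state, here of order $P$. A Gaussian law constrained to the stable set is very costly to sample by rejection, which led them to model partial correlations instead. Finally, they did not treat the learning of fixed parameters, which here is the case $K=1$.

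Later theory has dealt chiefly with growth in $T$ (Douc, Garivier, Moulines & Olsson, 2011; Dau & Chopin, 2023; Karjalainen, Lee, Singh & Vihola, 2023). Its stability bounds rest on strong mixing conditions, which (1) does not satisfy. Local particle methods address dimension when correlations decay in space (Rebeschini & van Handel, 2015; Finke & Singh, 2017). For autoregressions there are Markov chain samplers (Chib & Greenberg, 1994; Huerta & West, 1999) and Rao–Blackwellized smoothers (Fong, Godsill, Doucet & West, 2002). We know of no earlier method with a guarantee for all data sets at a cost subexponential in $P$, even for $K=1$.

Let $n\ge3$ bound $T$, $P$, $\|y\|$, $\|\mu\|$, $1/\varepsilon$, and the standard deviations in (1) and their reciprocals. We prove two results.

* **Upper bound (Theorem 2).** For every $y$, one can sample the smoothing distribution within total variation $\varepsilon$, and compute $p(y_{1:T})$ within relative error $\varepsilon$, in
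$$\exp\big\{O\big(\min(K\log^4n,\;P\log n)\big)\big\}\tag{3}$$
operations.
* **Lower bound (Theorem 3).** Under the randomized exponential time hypothesis, no sampler with error $1/4$ for all instances runs in time $2^{o(K+P)}\exp(\log^{O(1)}n)$.

Under that hypothesis, the worst-case exponent is thus set by the smaller of $K$ and $P$, up to logarithms. The second term in (3) comes from the usual sweep over time. The first, which is the main contribution, comes from a sweep over frequency.

The construction uses the line spectral frequencies of Itakura (1975) and the far-field expansions of the fast multipole method (Greengard & Rokhlin, 1987). Dynamic programming over power sums appears in Daskalakis & Papadimitriou (2015), and over rounded sums, for approximate counting, in Dyer (2003). The lower bound adapts the hardness of finding sparse solutions of linear systems (Natarajan, 1995). Related hardness results concern switching Gaussian models (Lerner & Parr, 2001) and stable members of affine polynomial families (Löfberg, 2026).

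Section 2 recalls the forward and backward recursions, and Section 3 constructs the chain in frequency. Section 4 treats fixed coefficients and unknown change points. Section 5 describes the hard instances, and Section 6 discusses limitations. Formal statements and proofs are in the appendices.

## 2 Filtering and smoothing on a finite chain

Suppose that at each step $m=0,\dots,M-1$ we have a finite set of states and weights $\varphi_m(s)\ge0$. A relation $s\to s'$ specifies the permitted moves. A permitted path has weight $W=\prod_m\varphi_m(s_m)$. The forward recursion is

$$
\alpha_0=\varphi_0,\qquad \alpha_{m+1}(s')=\varphi_{m+1}(s')\sum_{s\to s'}\alpha_m(s).\tag{4}
$$

The total weight of all paths is $\sum_s\alpha_{M-1}(s)$. Draw $s_{M-1}$ in proportion to $\alpha_{M-1}$, and then each $s_m$ in proportion to $\alpha_m(s)1\{s\to s_{m+1}\}$. The probabilities telescope, so the path has probability proportional to $W$. This is the finite form of the method of Carter & Kohn (1994) and Frühwirth-Schnatter (1994).

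If the steps are times, a state for (1) must hold the current coefficients and $P$ signal values. A grid of adequate precision then has $n^{O(P)}$ states. The recursions allow any ordering of the unknowns, however, and we now choose a different one.

## 3 Smoothing using backward simulation over frequency

### 3.1 Frequency coordinates

For $A(w)=1-\sum_i a_iw^i$, put $F_\pm(w)=A(w)\pm w^{P+1}A(1/w)$, so that $A=(F_++F_-)/2$. Stable polynomials correspond one to one with points of the simplex

$$\Omega=\{0<\omega_1<\dots<\omega_P<\pi\}$$

through

$$
F_+=b_+\prod_{j\text{ odd}}f_j,\qquad F_-=b_-\prod_{j\text{ even}}f_j,\qquad f_j(w)=1-2w\cos\omega_j+w^2.\tag{5}
$$

Here $(b_+,b_-)=(1+w,1-w)$ for even $P$ and $(1,1-w^2)$ for odd $P$; see Theorem 1. The $\omega_j$ are the line spectral frequencies. They make no distinction between real and complex poles.

The two monic polynomials with roots $2\cos\omega_j$, for $j$ odd and for $j$ even, depend on $a$ through an affine bijection. The Vandermonde formula therefore gives $da=c_P\Delta(\omega)\,d\omega$, where $c_P$ is a constant and

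$$
\Delta(\omega)=\prod_j\sin\omega_j\prod_{i<j,\ j-i\text{ even}}(\cos\omega_i-\cos\omega_j).\tag{6}
$$

Let $N$ be the least power of two with $N\ge T+P$. Add unused initial values so that $z=(z_{T-N+1},\dots,z_T)$, and pad $y$ with zeros. Define

$$
\Theta=\{(2l+1)\pi/N:0\le l<N/2\},\qquad \hat z(\theta)=\sqrt{2/N}\sum_tz_te^{it\theta}.
$$

The real and imaginary parts of $\hat z(\theta)$, $\theta\in\Theta$, are orthonormal coordinates for $z$.

A real polynomial $C$ of degree below $N$ has coefficient norm given by

$$\|C\|^2=\frac2N\sum_{\theta\in\Theta}|C(e^{i\theta})|^2.\tag{7}$$

So the first two terms of (2) are sums over single frequencies.

The rest of (2) is a weighted sum of $K+2$ expressions $\sum_{r<t\le r'}u_t^2$, which we call *windows*. In each of them

$$u_t=\sqrt{2/N}\,\mathrm{Re}\sum_{\theta\in\Theta} g(\theta)e^{-it\theta},$$

with $g$ equal to $\hat z$, $\hat z-\hat y$ or $A_k(e^{i\theta})\hat z(\theta)$. Expanding the square gives

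$$
\sum_{r<t\le r'}u_t^2=\frac1N\,\mathrm{Re}\sum_{\theta,\theta'\in\Theta}g(\theta)\Big\{g(\theta')D(\theta+\theta')+\overline{g(\theta')}D(\theta-\theta')\Big\},\tag{8}
$$

where $D(\lambda)=(e^{-ir\lambda}-e^{-ir'\lambda})/(e^{i\lambda}-1)$ and $D(0)=r'-r$.

Since $f_j(e^{i\theta})=2e^{i\theta}(\cos\theta-\cos\omega_j)$, a frequency $\theta$ interacts with another frequency $\theta'$ only through the three kernels

$$
\log|\cos\theta'-\cos\theta|,\qquad \frac1{e^{i(\theta+\theta')}-1},\qquad\frac1{e^{i(\theta-\theta')}-1}.\tag{9}
$$

These interactions have long range. They are smooth away from $\theta'=\theta$, so distant frequencies can be summarized by a few moments.

### 3.2 The states

Let $M\ge N$ be a power of two, put $h=\pi/M$, and attach the frequency $\theta_m=mh$ to *site* $m=0,\dots,M-1$. Every element of $\Theta$ is then the frequency of a site.

A *track* is a sequence of integers of modulus at most $B$, indexed by the sites. A *word* consists of $6K+10$ tracks:

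1. For each frame, two indicator tracks mark the odd-numbered and the even-numbered line spectral frequencies.
2. Two tracks hold the real and imaginary parts of $\hat z/h$.
3. For each window, four tracks hold rounded real and imaginary parts of $g(\theta)e^{-ir\theta}/h$ and $g(\theta)e^{-ir'\theta}/h$.

Call a dyadic interval $I$ of sites *admissible for $m$* if it is a singleton or if $\mathrm{dist}(m,I)\ge2|I|$. The maximal admissible intervals are the *blocks* of $m$. They partition the sites, and $\{m\}$ is one of them. The parent of a block is not admissible, so there are boundedly many blocks of each length and $O(\log M)$ in all.

The state $s_m$ is the list of power sums

$$
\sum_{j\in I}x_j\,j^{\,l},\qquad 0\le l\le Q,\tag{10}
$$

for every track $x$ and every block $I$ of $m$. It has a left part, the entries at $m$, and a right part.

A block to the left of $m$ remains admissible for $m+1$. The left part of $s_{m+1}$ is therefore obtained by exact addition from the left part of $s_m$ and the entries at $m$. Symmetrically, the right part of $s_m$ is obtained from the right part of $s_{m+1}$ and the entries at $m+1$. Write $s_m\to s_{m+1}$ when both identities hold.

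As states we allow all integer lists whose entries at $m$ are bounded by $B$ and whose other sums are bounded by $BM^{Q+1}$. The left part at site $0$ and the right part at site $M-1$ are empty. Induction from the two ends shows that permitted paths correspond one to one with words.

### 3.3 The algorithm

Appendix A chooses $M$ and $B$ polynomial in $n$ and $Q=O(\log n)$. It also defines weights $\varphi_m(s_m)$ whose product approximates the smoothing density in these coordinates.

**Algorithm 1 – *Sampling over frequency***

* Compute $\alpha_m$ by (4), from low to high frequency.
* Draw $s_{M-1},\dots,s_0$ by backward simulation.
* Read the line spectral frequencies and $\hat z$ from the resulting word. Add an independent uniform variable on $(-h/2,h/2)$ to each real coordinate.
* Recover $a_{1:K}$ from (5), and $z$ by Fourier inversion.

Every output is stable. A state consists of $O(K\log^2n)$ integers of $O(\log^2n)$ bits each, which accounts for the first term in (3). Repeating the backward pass gives independent draws.

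## 4 Example 1: Fixed coefficients and unknown change points

When $K=1$ the coefficients are fixed parameters. Theorem 2 then samples their joint posterior with the signal in $\exp\{O(\log^4n)\}$ operations. It uses the exact likelihood and the whole stable set, and the posterior may be multimodal.

With the signal omitted, the same bound applies to sampling $\mathcal N(\mu,\tau^2I)$ conditioned on stability. This is the transition that Godsill *et al.* (2004) set aside as too expensive. The stable set has volume $P^{-P/2}e^{O(P)}$ (Fam, 1989), so for fixed $\tau$ rejection needs at least $P^{P/2}e^{-O(P)}$ trials on average.

Now let the frame boundaries, the order and the variances be unknown. Give them any prior on a list of $n^{O(K)}$ settings, each having at most $K$ frames and obeying the bound $n$. Such a list can include all placements of the boundaries and a polynomial grid for each $\sigma_k$. Compute each marginal likelihood, draw a setting from the resulting approximate posterior, and apply Algorithm 1. The total error is $O(\varepsilon)$, and the cost remains $\exp\{O(K\log^4n)\}$.

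Finally, if every frame has at least $P$ samples, then $K\le T/P$. The bound (3) is then at most $\exp\{O(\sqrt T\log^{5/2}n)\}$, whatever the order.

## 5 Example 2: Data for which smoothing is hard

A sinusoid in the data can be explained as signal if $A$ nearly vanishes at its frequency. Otherwise it must be explained as noise, at a fixed cost. The posterior therefore favours polynomials that vanish at many of the observed frequencies. Additional frames can impose linear equations on the values of $A$ there.

Take a 3-SAT formula with $\ell\ge2$ clauses. Add two slack variables per clause, giving $V\le5\ell$ variables in all. Represent them by $\xi_1,\dots,\xi_V$ and their negations by $\xi_{V+1},\dots,\xi_{2V}$. Impose $\xi_j+\xi_{V+j}=1$, and require the three literals and two slack variables of each clause to sum to 3. Write these $V+\ell$ equations as $\sum_jC_{ij}\xi_j=b_i$. Their solutions in $\{0,1\}^{2V}$ give exactly the satisfying assignments.

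Let $J=4V+1$, $\lambda_j=2\pi j/J$ and $P=2J-1$. Let $\delta=\ell^{-c}$ for a sufficiently large integer constant $c$. The frames are as follows.

* The first frame has length $L=J/\delta^2$ and innovation standard deviation $\delta$. Its data are $y_t=\sum_{j=1}^{2V}\chi_j(t)$, where $\chi_j(t)=\sqrt{2/L}\cos(\lambda_jt)$.
* For equation $i$, append a frame of length $P$ with standard deviation $\delta^{-2}$, and then a frame of length 1 with standard deviation 1. If the latter is at time $t$, set
$$\delta y_{t-l}=\sum_jC_{ij}\cos(l\lambda_j)-b_i1\{l=0\},\qquad0\le l\le P.$$

At that time $t$, every $A$ satisfies

$$\delta(Ay)_t=\sum_jC_{ij}\,\mathrm{Re}\,A(e^{i\lambda_j})-b_i.\tag{11}$$

Take $\mu=0$, $\beta=1$, $\tau=4$, $\sigma_a=\delta/T$ and $\sigma_0=\sigma_v=1$. Then divide all standard deviations by a large $\Lambda=\ell^{O(1)}$, and round $y$ to a rational vector within Euclidean distance $\delta$.

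Appendix B shows that, if the formula is satisfiable, one draw from the smoothing distribution usually reveals a satisfying assignment.

## 6 Discussion

For model (1), a large order does not by itself make smoothing exponentially hard. Exponential cost requires both a large order and many frames. The upper bound uses no forgetting property: its states carry all the long-range dependence, in compressed form.

The results have several limits.

* The factor $\log^4n$ puts Algorithm 1 beyond practical use. Whether $K=1$ admits a polynomial algorithm is open.
* The upper bound needs a prior that separates over frequency, as the isotropic one does by (7). It does not cover the random walk on partial correlations adopted by Godsill *et al.* (2004).
* For $K>1$ it also does not cover the prior in which each truncated transition is normalized separately.
* Variances are known, or range over a finite list.
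* The lower bound uses designed data and variances that differ between frames. It says nothing about typical speech.

It would be interesting to replace the exhaustive forward pass by a particle filter over frequency.

## A Proof of accuracy for the frequency smoother

We use the following classical result.

**Theorem 1** *(Schüssler, 1976; Soong & Juang, 1984). Let $A$ be a real polynomial of degree at most $P$ with $A(0)=1$. Then $A$ has no zero in $|w|\le1$ if and only if the zeros of $F_+$ and $F_-$ are simple, lie on the unit circle and strictly interlace. Thus (5) is a bijection between the stable set and $\Omega$.*

**Assumption 1** *We have $|\beta|\le1$ and $0<\varepsilon<1$. The number $n\ge3$ is at least $T$, $P$, $\|y\|$, $\|\mu\|$ and $1/\varepsilon$. It is also at least each of $\tau,\sigma_a,\sigma_v,\sigma_0,\dots,\sigma_K$ and their reciprocals.*

An operation is an arithmetic step, a comparison, an evaluation of an elementary function or a uniform draw.

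**Theorem 2** *Consider model (1), with the prior conditioned on stability in all frames, under Assumption 1. Algorithm 1 uses $\exp\{O(K\log^4n)\}$ operations, and its output is within total variation $\varepsilon$ of $p(a_{1:K},z|y_{1:T})$. At the same cost one can compute $p(y_{1:T})$ deterministically within relative error $\varepsilon$, and sample the conditioned prior within total variation $\varepsilon$. A sweep over time performs the same tasks in $\exp\{O(P\log n)\}$ operations. All implied constants are absolute.*

Below, *polynomial* means bounded by $n^c$ for an absolute constant $c$. It suffices to obtain errors $O(\varepsilon)$.

For $p=(\omega^{(1)},\dots,\omega^{(K)},z)\in\Omega^K\times\mathbb R^N$, put

$$
q(p)=e^{-E/2}\prod_k\Delta(\omega^{(k)}),\qquad Z=\int q,\qquad |p|=\max(\|A_1\|,\dots,\|A_K\|,\|z\|).
$$

Then $q/Z$ is the smoothing density, and $|p|\ge1$.

Fix any orthonormal coordinates for $z$. Distances are measured in the maximum norm in these coordinates and the frequencies. A *grid point* is a point of the domain whose coordinates are multiples of $h$. Its *cell* is the open cube of side $h$ centred on it. The cells are disjoint and lie in the domain.

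**Lemma 1** *There is a polynomial $R_0$ with the following property. For each polynomial $R_1\ge4R_0$ there is a polynomial $M_0$ such that, if $M\ge M_0$ and $W\ge0$ is a function on grid points satisfying*

*(a) $W(p)>0$ when $|p|\le4R_0$, and $W(p)=0$ when $|p|>R_1$,*

*(b) $|\log(W/q)|\le\varepsilon$ wherever $W>0$,*

*then $\int|\tilde q-q|=O(\varepsilon)Z$. Here $\tilde q$ equals $W(p)$ on the cell of $p$ and vanishes off the cells.*

**Proof.** *Tails.* Work in the coordinates $(a,z)$. The box $|a_{k,i}|\le1/(2P)$, $|z_t|\le1$ lies in the stable set, and $E$ is polynomial on it. So the integral of $e^{-E/2}$ over the stable set is at least $\exp(-n^{O(1)})$.

Dropping the last term of (2) shows that $E\ge n^{-O(1)}\|(a,z)\|^2-n^{O(1)}$. A Gaussian tail bound now gives a polynomial $R_0$ with $\int_{|p|>R_0}q\le\varepsilon Z$.

*Smoothness.* Let $F$ be whichever of $F_\pm$ contains $f_j$. Then $\|F\|\le2\|A\|$, and

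$$\partial A/\partial\omega_j=w\sin\omega_j\,F/f_j.$$

Suppose a polynomial of degree at most $P+1$ is divided exactly by $1-\zeta w$, where $|\zeta|=1$. Each coefficient of the quotient is bounded by the sum of the moduli of the original coefficients, so the norm grows by a factor of at most $P+2$. Applying this twice gives

$$\|\partial A/\partial\omega_j\|\le2(P+2)^2\|A\|.$$

Hence $\log\|A\|$ has a polynomial Lipschitz constant on the whole convex set $\Omega$. Also $E$ has polynomial gradient wherever $|p|\le2R_1$.

We can therefore choose $\gamma\in(0,1)$, with $1/\gamma$ polynomial, so that:

* $(1-\gamma)^{KP^2}\ge e^{-\varepsilon}$;
* moving a distance at most $4\gamma$ from a point with $|p|\le R_1$ at most doubles $|p|$, and changes $E$ by at most $\varepsilon$.

Choose $M_0$ so that $h\le\varepsilon\gamma/\{K(P+1)^3\}$.

*The Jacobian.* Write each difference of cosines in (6) as twice a product of sines. Up to a constant, $\prod_k\Delta$ is then a product of at most $KP^2$ factors $\psi$. Each is non-negative, concave and 1-Lipschitz on the domain. Each is at least $1/(P+1)$ at the point $\omega_j^\circ=j\pi/(P+1)$.

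Let $\Psi$ replace every $\omega^{(k)}$ by $(1-\gamma)\omega^{(k)}+\gamma\omega^\circ$, leaving $z$ fixed. This map is injective, moves points by at most $\pi\gamma$, and has Jacobian at least $e^{-\varepsilon}$. By concavity,

$$\psi(\Psi p)\ge(1-\gamma)\psi(p)+\gamma/(P+1).\tag{12}$$

*Upper bound.* Let $p$ lie in the cell of $p^*$, where $W(p^*)>0$. By (12) and the choice of $h$, we have $\psi(\Psi p)\ge(1-\gamma)\psi(p^*)$. The points $p^*$ and $\Psi p$ are within distance $4\gamma$. Thus $\tilde q(p)\le e^{3\varepsilon}q(\Psi p)$, and so $\int\tilde q\le e^{4\varepsilon}Z$.

*Lower bound.* Let $G=\Psi(\{|p|\le R_0\})$. A change of variables and (12) give

$$\int_Gq\ge e^{-3\varepsilon}(1-\varepsilon)Z.$$

On $G$ we have $|p|\le2R_0$ and $\psi\ge\gamma/(P+1)$. Moreover, within each frame, consecutive frequencies are more than $h$ apart, and more than $h$ from $0$ and $\pi$.

Almost every $p\in G$ therefore lies in the cell of some $p^*$ with $|p^*|\le4R_0$ and

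$$\psi(p^*)\ge\{1-\varepsilon/(2KP^2)\}\psi(p).$$

It follows that $\tilde q\ge e^{-3\varepsilon}q$ almost everywhere on $G$. Combining the bounds,

$$\int|\tilde q-q|=\int\tilde q-Z+2\int(q-\tilde q)_+=O(\varepsilon)Z.\qquad\blacksquare$$

**Lemma 2** *Let $\kappa(\theta')$ be one of the kernels (9), with $\theta=\theta_m$. For each track $x$, the sum $\sum_{j\ne m}x_j\kappa(\theta_j)$ can be computed from $s_m$ with error at most $\eta=O(BM^22^{-Q})$.*

**Proof.** Singleton blocks are handled exactly. Let $I$ be any other block, with central frequency $\theta_I$, and put $d=|\theta_I-\theta_m|\ge2|I|h$. The frequencies of $I$ lie within $d/4$ of $\theta_I$.

The singularities of $\kappa$ lie in $\pm\theta_m+2\pi\mathbb Z$. This set is at distance $d$ from $\theta_I$, because $\theta_I$ and $\theta_m$ belong to $[0,\pi]$. So $\kappa$ continues analytically to the closed disc of radius $d/2$ about $\theta_I$, and is $O(M)$ there. For the logarithm, this bound follows because its value at $\theta_I$ is $O(\log M)$ and its derivative is

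$$\tfrac12\cot\tfrac12(\theta'-\theta_m)+\tfrac12\cot\tfrac12(\theta'+\theta_m).$$

By Cauchy's estimate, the Taylor polynomial of degree $Q$ has error $O(M2^{-Q})$ on the block. Its sum against $x$ is a known linear combination of the numbers (10). Adding the errors over all sites proves the lemma. ∎

**Proof of Theorem 2.** We define the weights and verify the conditions of Lemma 1. Set $\varphi_m(s_m)=0$ unless three tests are passed.

*First test: format.* In each frame, the two indicator entries at $m$ are 0 or 1, are not both 1, and are both 0 if $m=0$. An odd mark is allowed only if the odd and even counts to the left are equal. An even mark is allowed only if the odd count to the left exceeds the even count by one. The total count must be $P$. All other tracks vanish at $m$ unless $\theta_m\in\Theta$.

The counts are among the sums (10), so this test depends only on $s_m$. A word that passes it at every site describes a grid point.

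*Second test: size.* By (5), $F_\pm(e^{i\theta_m})$ vanishes if the corresponding track has a mark at $m$. Otherwise it equals a known factor, times $-1$ raised to the number of marks to the left, times

$$\exp\sum_{j\ne m}x_j\log|\cos\theta_j-\cos\theta_m|.$$

Evaluate this sum by Lemma 2, with $\eta\le1/8$. On the unit circle $|F_\pm|\le2|A|$, so averaging $F_+$ and $F_-$ loses no relative accuracy beyond a constant factor. We obtain a function $\tilde A_k$ of the indicator part of $s_m$ with

$$|\tilde A_k-A_k(e^{i\theta_m})|\le4\eta\,|A_k(e^{i\theta_m})|.\tag{13}$$

For $\theta_m\in\Theta$, require that $|\hat z(\theta_m)|\le4R_0$ and that $|\tilde A_k|\le8R_0\sqrt{P+1}$ for all $k$.

Every grid point with $|p|\le4R_0$ passes. By (7) and (13), every grid point that passes at all sites has $|p|\le R_1=16R_0\sqrt N$.

*Third test: consistency.* Let $\tilde g$ be $g$ with $A_k$ replaced by $\tilde A_k$. For $\theta_m\in\Theta$, require each window's four entries to be the nearest integers to the real and imaginary parts of

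$$\tilde g(\theta_m)e^{-ir\theta_m}/h\quad\text{and}\quad\tilde g(\theta_m)e^{-ir'\theta_m}/h,$$

with a fixed rule for ties.

Take $B=n^{O(1)}M$ large enough to hold these entries and those of $\hat z/h$. The required entries are determined by the tracks of the first two kinds. So each grid point passing the second test corresponds to exactly one word passing all three. This gives condition (a).

*The weights.* When the tests are passed, let $\varphi_m=\tilde\Delta_m\exp(-\tilde E_m/2)$. For each indicator track $x$ with a mark at $m$, the product $\tilde\Delta_m$ contains the factor

$$\sin\theta_m\,\exp\Big\{\frac12\sum_{j\ne m}x_j\log|\cos\theta_j-\cos\theta_m|\Big\},$$

evaluated by Lemma 2. The product over $m$ reproduces $\prod_k\Delta$, with error at most $KP\eta$ in the logarithm.

Set $\tilde E_m=0$ if $\theta_m\notin\Theta$. Otherwise $\tilde E_m$ collects the terms with $\theta=\theta_m$ in the expansion of (2) by (7) and (8), evaluated as follows.

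* The prior terms, and the terms of (8) with $\theta'=\theta$, are computed from $\tilde A_k$ and $\tilde g$.
* By the formula for $D$, the sum over $\theta'\ne\theta$ in (8) is a combination of sums of $g(\theta')e^{-ir\theta'}$, $g(\theta')e^{-ir'\theta'}$ and their conjugates against the last two kernels in (9). The coefficients depend only on $\theta$ and $g(\theta)$. Compute them from $\tilde g$, and compute the sums by applying Lemma 2 to the window's tracks and multiplying by $h$.

On accepted words, the $A_k$ and $g$ have polynomial bounds that do not depend on $M$. Between distinct elements of $\Theta$, the last two kernels have modulus at most $N$. Hence $W=\prod_m\varphi_m$ satisfies

$$|\log(W/q)|\le n^{c}(h+\eta),$$

with $c$ independent of $M$ and $Q$.

Choose a polynomial power of two $M\ge\max(M_0,N)$ with $n^ch\le\varepsilon/2$. Then choose $Q=O(\log n)$ with $\eta\le1/8$ and $n^c\eta\le\varepsilon/2$. This gives condition (b).

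*Accuracy and cost.* Algorithm 1 samples exactly from $\tilde q/\int\tilde q$. By Lemma 1 its error is $O(\varepsilon)$.

A state has $O(KQ\log M)$ entries, each of modulus at most $BM^{Q+1}$. There are therefore $\exp\{O(K\log^4n)\}$ states per site. The work is polynomial in this number and in $n$.

*Prior and marginal likelihood.* Lemma 1 also gives

$$h^{KP+N}\sum_s\alpha_{M-1}(s)=\{1+O(\varepsilon)\}Z.$$

The whole argument applies with $z$ and the windows deleted. It then samples the conditioned prior and approximates the corresponding integral $Z_0$. The constant $c_P$ and the Gaussian constants of the prior cancel in

$$
p(y_{1:T})=\frac{Z}{Z_0}\,(2\pi\sigma_0^2)^{-(N-T)/2}(2\pi\sigma_v^2)^{-T/2}\prod_k(2\pi\sigma_k^2)^{-(t_k-t_{k-1})/2}.
$$

*The sweep over time.* Apply Lemma 1 with the $z_t$ as coordinates. Take $W=q$ when all $\|A_k\|$ and $|z_t|$ are at most $4R_0$, and $W=0$ otherwise. This weight factorizes over time. The state consists of $z_{t-P:t}$ and the frequencies of the current and previous frames, and takes $n^{O(P)}$ values. ∎

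## B Proof of the lower bound

**Assumption 2** *(Randomized exponential time hypothesis.) No bounded-error randomized algorithm decides 3-SAT formulas with $\ell$ clauses in time $2^{o(\ell)}$.*

For the formulation in terms of clauses, see Impagliazzo, Paturi & Zane (2001). Samplers here are randomized Turing machines, and only $O(\log n)$ bits of each sampled coefficient are needed.

**Theorem 3** *The construction of Section 5 takes polynomial time and gives $K,P=O(\ell)$ and, for $\varepsilon=1/4$, $n=\ell^{O(1)}$. If the formula is satisfiable, then with posterior probability at least $0.9$, rounding the numbers $\mathrm{Re}\,A_1(e^{i\lambda_j})$ gives a satisfying assignment.*

*Consequently, under Assumption 2, no sampler with total variation error at most $1/4$ for all instances of (1) runs in time $2^{o(K+P)}\exp(\log^{O(1)}n)$.*

**Proof.** The size bounds follow from the construction. Let $E_1$ be (2) before division of the standard deviations by $\Lambda$. The posterior is proportional to $\exp(-\Lambda^2E_1/2)$ on the stable set.

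Write $o(1)$ for a quantity bounded by $\ell^{c_0}\delta$, with $c_0$ absolute. These quantities are as small as we wish when $c$ is large. Rounding $y$ changes $\sqrt{E_1}$ by at most $\delta$. This is absorbed by the slack below, so we calculate with the unrounded data. The $\chi_j$ are orthonormal on the first frame.

*First step: a solution gives a small value of $E_1$.* Let $\xi$ be a 0–1 solution. The Fejér kernel

$$\Phi(\lambda)=\Big|J^{-1}\sum_{l=0}^{J-1}e^{il\lambda}\Big|^2$$

equals 1 at zero and vanishes at the other multiples of $2\pi/J$ on the circle. Its $J$ translates by these multiples sum to one. Define

$$H(e^{i\lambda})=e^{iJ\lambda}\sum_{j:\xi_j=0}\{\Phi(\lambda-\lambda_j)+\Phi(\lambda+\lambda_j)\}.$$

Then $H$ is a real polynomial of degree at most $P$. It satisfies $H(0)=0$, $H(e^{i\lambda_j})=1-\xi_j$, and $|H|\le1$ on the closed disc.

Take $A_k=A=1-(1-\delta^2)H$ in every frame. Then $|A|\ge\delta^2$ on the closed disc and $\|a_k\|\le1$. The value $A(e^{i\lambda_j})$ is 1 if $\xi_j=1$ and $\delta^2$ if $\xi_j=0$. Take $z_t=\sum_{j:\xi_j=0}\chi_j(t)$ for $1-P\le t\le L$, and $z_t=y_t$ afterwards.

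The observation term of $E_1$ is $V$, and the prior term is at most $1/16$. Each of the other terms is $o(1)$:

* the initial values have squared norm at most $2PV^2/L$;
* in the first frame $Az=\delta^2z$;
* in the frames of length $P$ the residuals are at most $\ell^{O(1)}/\delta$, against a standard deviation $\delta^{-2}$;
* in the frames of length 1 the residuals are $O(\delta)$, by (11).

It follows that there is a ball of radius $\ell^{-O(1)}$, inside the stable set, on which $E_1\le V+1/8$.

*Second step: concentration.* This ball has volume at least $\exp(-\ell^{O(1)})$. Dropping the last term of (2) shows that $\int e^{-E_1/2}\le\exp(\ell^{O(1)})$. Neither bound involves $\Lambda$. Therefore

$$\Pr(E_1>V+1/4\mid y)\le\exp(\ell^{O(1)}-\Lambda^2/16),$$

which is below $0.1$ for a suitable $\Lambda=\ell^{O(1)}$.

*Third step: decoding.* Suppose that $E_1\le V+1/2$. Then $\|a_1\|$, the observation errors and the initial values are $O(\sqrt V)$. Also $\|a_k-a_1\|=o(1)$ for every $k$. Put $\hat\xi_j=\mathrm{Re}\,A_1(e^{i\lambda_j})$.

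In a frame of length 1 we have $|(A_kz)_t|=O(\sqrt V)$. Since $\delta|y_{t-l}|\le8$, we also have $\delta(A_kz)_t=\delta(A_1y)_t+o(1)$. Thus (11) gives

$$\sum_jC_{ij}\hat\xi_j=b_i+o(1)\quad\text{for all }i.\tag{14}$$

For the first frame, put $Z_j=\sqrt{2/L}\sum_{t=1}^Lz_te^{i\lambda_jt}$. Shifting the range of summation by at most $P$ affects at most $2P$ terms, so

$$\sqrt{2/L}\sum_{t=1}^L(A_1z)_te^{i\lambda_jt}=A_1(e^{i\lambda_j})Z_j+o(1).$$

The residual has norm $O(\delta\sqrt V)$, so the left side is $o(1)$ by the Cauchy–Schwarz inequality. Hence $Z_j=o(1)$ whenever $|\hat\xi_j|\ge1/100$.

Bessel's inequality gives

$$\sum_j(1-\mathrm{Re}\,Z_j)^2\le\sum_{t=1}^L(y_t-z_t)^2\le V+1/2.$$

So at most $V$ indices have $|\hat\xi_j|\ge1/100$. By (14), each of the $V$ pairs $\{j,V+j\}$ contains such an index. Each pair therefore contains exactly one, and its value is within $1/50$ of 1.

Every equation has at most five terms. Rounding $\hat\xi$ thus turns (14) into an exact 0–1 solution.

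A sampler with error $1/4$ would find a satisfying assignment, when one exists, with probability at least $0.65$. The assignment can be checked directly. With the stated running time this would decide 3-SAT in time $2^{o(\ell)}$, contrary to Assumption 2. ∎
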